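\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Hs}{\overline{\mc{H}}^*}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mob}{mob}

\title{The Exponential Sample Cost of Searching for\\ Minimal Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to size a neural network is to start too wide and let a group Lasso penalty delete hidden nodes.
We ask how much data this takes.
Multiply a fixed minimal one-hidden-layer tanh network by $V$, and keep the noise level fixed.
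A method that adds nodes one at a time finds the network from a number of samples that is bounded in $V$.
We prove that the group Lasso, started from a wide network, needs $\exp(V^{1+o(1)})$ samples, even with oracle tuning and even for a single neuron.
For univariate networks with an increasing and a decreasing node, the exact order is $\exp(\Theta(V))$.
Our upper bound does not depend on the starting width, and it implies the model selection consistency of the group Lasso, which Ho and Dinh left open.
We also show that their Adaptive group Lasso, started from $H$ nodes and tuned in the usual range, needs more than $\delta^{-4H-3}$ samples to find the neuron $\tanh(\delta x)$.
\end{abstract}

\section{Introduction}

The width of a neural network can be chosen by growing a small network or by pruning a large one.
The second approach, known as the destructive technique, is attractive because one penalized fit replaces a sequence of fits \cite{alvarez,scardapane}.
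Ho and Dinh \cite{hodinh} gave it a statistical foundation for one-hidden-layer tanh networks.
They penalize the Euclidean norm of all the parameters attached to each node.
Among the networks that compute the true function exactly, this penalty is smallest at the \emph{minimal} ones, those with the fewest nodes.
From this they deduce that the group Lasso is consistent and that an Adaptive group Lasso eventually selects the right number of nodes.

This leaves a natural question: \emph{how many samples does it cost to start large?}
The data cannot separate exact representations of the true function from very accurate approximations.
The answer therefore depends on whether a wide network can approximate a minimal one extremely well at a smaller penalty.

We show that it can, and we determine how well.
Let the true function be $Vf_0$, where $f_0$ is any fixed minimal network with $H^*$ nodes.
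Increasing $V$ only raises the signal-to-noise ratio.
Let $N(V,H)$ be the sample size from which the regularization path of the group Lasso, started from $H$ nodes, is likely to contain even a rough copy of the true network.
Then $N(V,H^*)$ is bounded, while for large $V$ and all $H\ge H^*+V$,
\[
\exp\big(cV/\log^2V\big)\ \le\ N(V,H)\ \le\ \exp(CV).
\]
For an open set of univariate networks the logarithms can be removed.
So a stronger signal makes the destructive technique exponentially more expensive.
Below this sample size, the group Lasso with a conventional tuning keeps an unbounded number of nodes, even if the truth has one.

The reason is that a tanh node is an average of steeper nodes.
On a bounded domain, some of these are almost constant, and part of their weight can be moved into the unpenalized output bias.
This saves a fixed fraction of the penalty, which pays for nearly $V$ new nodes, and these approximate the old node with exponential accuracy.
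Conversely, a network with penalty $O(V)$ has only $O(V)$ complex poles in a fixed disc, which limits the accuracy of any such imitation to $e^{-CV}$.

\paragraph{Related work:}
The closest work is \cite{hodinh}, whose framework and node-merging argument we use.
Its rates contain an unspecified {\L}ojasiewicz exponent and constant, both depending on the true network and on $H$, so they give no sample size.
Rynkiewicz \cite{rynkiewicz} proved that information criteria select the width consistently.
For ReLU networks of known width, Li, Wang and Ding \cite{li} obtained recovery by the Lasso from polynomially many samples.
Exact support recovery over measures is usually derived from a nondegenerate dual certificate \cite{duval,delgrande}; our upper bound needs no such hypothesis.
Pieper and Petrosyan \cite{pieper} observed that an $\ell_1$ penalty on the output weights can retain many nodes, and representations by steep sigmoids with controlled output weights go back to Barron \cite{barron}.
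Reading a network from its poles is the method of Fefferman \cite{fefferman} and of Vla\v{c}i\'c and B\"olcskei \cite{vlacic}.
Poles were recently used by Grohs and Tr\"odler \cite{grohs} to prove stability on compact sets of regular parameters of a fixed architecture, and by Bi and Deng \cite{bi} to estimate condition numbers for fixed translates.
We are not aware of earlier matching bounds, or of any exponential lower bound, for the sample size needed by the destructive technique.

\section{Mathematical framework}

For $a=(u,b)\in\R^d\times\R$, put $\phi_a(x)=\tanh(u\cdot x+b)$.
A network with $H$ nodes $w_i=(a_i,v_i)$ has parameter $\alpha=(v_0,w_1,\dots,w_H)$, and its output and penalty are
\[
f_\alpha=v_0+\sum_{i=1}^H v_i\phi_{a_i},\qquad L(\alpha)=\sum_{i=1}^H\|w_i\|,
\]
where $\|\cdot\|$ is the Euclidean norm.
A node with $w_i=0$ is a \emph{zero node}.
A network is minimal if and only if $u_i\neq0$, $v_i\ne0$ and $a_i\ne\pm a_j$ for $i\ne j$ \cite{sussmann}.
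We use the following theorem of Fukumizu \cite{fukumizu}; see also \cite[Theorem 1.3]{grohs}.

\begin{Lemma}\label{lem:indep}
If $u_i\ne0$ for all $i$ and $a_i\ne\pm a_j$ for $i\neq j$, then the constant $1$, the functions $\phi_{a_i}$ and the components of the gradients $\nabla_a\phi_{a_i}$ are linearly independent on $\R^d$, and hence on every nonempty open set.
\end{Lemma}

We observe independent pairs $(X_k,Y_k)$, $k\le n$, with $Y_k=f^*(X_k)+\epsilon_k$.

\begin{Assumption}
The inputs are identically distributed and bounded, with a density that is bounded away from zero on a ball $B$ centered at the origin.
The noise is $\mc{N}(0,\sigma^2)$ with $\sigma>0$, independent of the inputs.
\end{Assumption}

Until Section \ref{sec:agl}, we fix a minimal network $f_0=\beta_0+\sum_{j\le H^*}\beta_j\phi_{a_j^*}$ with $H^*\ge1$ and take
\[
f^*=f_{\alpha^*}=Vf_0,\qquad V\ge1,\qquad v_j^*=V\beta_j,\qquad L^*=L(\alpha^*).
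\]
The letters $c,C$ denote positive constants that may change from line to line.
They may depend on $f_0$, $\sigma$ and the input distribution, but not on $n$, $V$, $H$ or the tuning.
We write $\|\cdot\|_2$ for the $L^2$ norm under the input distribution, and $\|\cdot\|_n$, $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product.
Let $\Delta_\alpha=f_\alpha-f^*$ and $R_n(\alpha)=\|Y-f_\alpha\|_n^2$.
For $H\geq H^*$, let $\Hs$ be the finite set of parameters obtained from $\alpha^*$ by adding zero nodes, relabeling nodes and flipping signs $w_i\to-w_i$.

A \emph{group Lasso estimate} is any global minimizer of $R_n+\zeta L$ over networks with $H$ nodes, where $\zeta>0$.
The objective is coercive, so we omit the box constraint $\|\alpha\|_\infty\le W$ of \cite{hodinh}.
Our sample size bounds only use competitors with parameters of size $O(V)$, so they also hold under that constraint when $W\ge CV$.

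We adopt a weak notion of success, which strengthens the lower bounds.

\begin{Definition}
A network \emph{resembles} $\alpha^*$ if it has exactly $H^*$ non-zero nodes and, after relabeling and sign flips,
\[
\|a_j-a_j^*\|\le\tfrac12\|u_j^*\|,\qquad |v_j-v_j^*|\le\tfrac12|v_j^*|,\qquad 1\le j\le H^*.
\]
Let $p_n(V,H)$ be the probability that, for some $\zeta>0$, some group Lasso estimate resembles $\alpha^*$.
Let $N(V,H)$ be the least $N\geq 1$ such that $p_n(V,H)\ge1/2$ for all $n\ge N$.
\end{Definition}

The rest of this section is deterministic.
The first two lemmas are used to build cheap imitations of a network.
Lemma \ref{lem:mix} is a form of the classical self-decomposability of the logistic distribution.

\begin{Lemma}\label{lem:mix}
For each real $s\ge2$ there is a probability density $\rho_s$ such that
\[
\tanh t=\int\tanh(s(t-\xi))\,\rho_s(\xi)\,d\xi,\qquad \pi^{-1}e^{-2|\xi|}\le\rho_s(\xi)\le2e^{-2|\xi|}.
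\]
\end{Lemma}

\begin{proof}
Integrate $\tanh(z)\coth(s(z-t))$ around the strip $|\operatorname{Im}z|\le\pi/(2s)$.
The only possible pole is $z=t$, with residue $\tanh(t)/s$.
The integrand tends to $1$ at both ends of the strip, so the vertical sides cancel.
This gives the identity with
\[
\rho_s(\xi)=\frac s\pi\operatorname{Im}\tanh\Big(\xi+\frac{\ii\pi}{2s}\Big)=\frac s\pi\,\frac{\sin(\pi/s)}{\cosh2\xi+\cos(\pi/s)}.
\]
The bounds follow from $2/\pi\le(s/\pi)\sin(\pi/s)\le1$, and letting $t\to\infty$ shows that $\int\rho_s=1$.
\end{proof}

\begin{Lemma}\label{lem:quad}
Fix integers $A\ge1$ and $T\ge A+2$.
Let $s,m\ge1$ be integers and $\mu$ a signed measure on $\R$ with total variation $\|\mu\|<\infty$.
There is a function $g(t)=c_0+\sum_{j=1}^kc_j\tanh(s(t-\xi_j))$ such that
\begin{gather*}
\sup_{|t|\le A}\Big|g(t)-\int\tanh(s(t-\xi))\,d\mu(\xi)\Big|\le Ce^{-m}\|\mu\|,\\
k\le Csm,\qquad \sum_{j=1}^ks(1+|\xi_j|)\le Cs^2m,\\
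\sum_{j=1}^k|c_j|\le|\mu|([-T,T])+5\min\{1,2m^2e^{-2s}\}\,|\mu|(\R\setminus[-T,T]).
\end{gather*}
Here $C$ depends only on $A$ and $T$.
\end{Lemma}

\begin{proof}
Cut $[-T,T]$ into $4Ts$ intervals $I$ of length $1/(2s)$.
For real $t$, the function $\xi\mapsto\tanh(s(t-\xi))$ is bounded by $1$ on $|\operatorname{Im}\xi|\le\pi/(4s)$.
On $I$ it is therefore within $\pi^{-m}$ of its Taylor polynomial of degree $m$ at the midpoint.
By Carath\'eodory's theorem, some signed measure with at most $m+2$ atoms in $\bar I$ and total variation at most $|\mu|(I)$ has the same moments as $\mu|_I$ up to order $m$.
We replace $\mu|_I$ by this measure.

For $\xi>T$, put $z=e^{-2s(\xi-A-1)}\le e^{-2s}$ and $y=e^{2s(t-A-1)}\le e^{-2}$.
Then
\[
1+\tanh(s(t-\xi))=\frac{2yz}{1+yz}.
\]
On all of $0\le z\le1$, the right side is within $2e^{-2m}$ of a polynomial in $z$ of degree $m$ that vanishes at $0$.

Let $p$ be any polynomial of degree at most $m$ with $p(0)=0$, and let $\|p\|_\infty$ be its supremum norm on $[0,1]$.
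As in \cite{ehlich}, we sample it at the Chebyshev points $z_j=\sin^2(j\pi/4m)$, $1\le j\le2m$.
Bernstein's inequality for $p(\sin^2(\vartheta/2))$ gives $\|p\|_\infty\le\max_j|p(z_j)|+\frac\pi4\|p\|_\infty$, so $\|p\|_\infty\le5\max_j|p(z_j)|$.
Markov's inequality gives $|p(z)|\le\min\{1,2m^2z\}\|p\|_\infty$.
By the Hahn--Banach theorem there are $c_j$, independent of $p$, with
\[
\int_{\xi>T}p(z)\,d\mu=\sum_jc_jp(z_j),\qquad \sum_j|c_j|\le5\min\{1,2m^2e^{-2s}\}\,|\mu|((T,\infty)).
\]
We place these weights at the points $\xi_j$ corresponding to $z_j$, and absorb the constants into $c_0$.
The error is at most $Ce^{-2m}\|\mu\|$.
Since $z_j\ge(j/2m)^2$, we have $0<s\xi_j\le s(A+1)+\log(2m/j)$, and the sum of these bounds is at most $Csm$.
The tail $\xi<-T$ is symmetric.
\end{proof}

The next two lemmas show that an imitation cannot be too accurate.
For $s>0$, the function $\tanh(s(t-\xi))$ has poles at $\xi+\ii q\pi/(2s)$ for odd $q$, each with residue $1/s$.
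We call the one with $q=1$ its \emph{first pole}.
A first pole of one node may be a higher pole of another, and we separate the two by M\"obius inversion.

\begin{Lemma}\label{lem:res}
Fix a compact subset $\mc{K}$ of the open upper half-plane and $\eta\in(0,1)$.
There are $C,\theta,r_0>0$ with the following property.
Let $g(t)=c_0+\sum_{i\geq 1}c_i\tanh(s_i(t-\xi_i))$ be a finite sum with $s_i>0$ and
\[
\sum_{i\ge1}|c_i|\le1,\qquad 1+\sum_is_i\le P,\qquad \sup_{[-1,1]}|g|\le\tau\le1.
\]
For every $z_0\in\mc{K}$ and $0<r\le r_0$, there is an axis-parallel square $Q$ with center $z_0$ and half-side in $[r,2r]$ such that the set $S$ of nodes with first pole in $Q$ satisfies
\[
\Big|\sum_{i\in S}c_i\Big|\le\eta\sum_{i:\,s_i\ge1/\eta}|c_i|+Cr+r^{-CP}\tau^\theta .
\]
\end{Lemma}

\begin{proof}
Take $R>1$ with $|z|\le R-1$ on $\mc{K}$.
Let $\Pi$ be the monic polynomial whose roots are the poles in $|z|\le3R$, listed node by node.
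Node $i$ has at most $Cs_i$ such poles, so $\deg\Pi\le CP$.
On $|z|\le2R$, the function $\tanh(s_i(z-\xi_i))$ is bounded by $1$ if $s_i\le\pi/(8R)$.
Otherwise it is bounded by $C(1+1/D)$, where $D$ is the distance from $z$ to its nearest pole.
Also $|c_0|\le2$.
Hence $g\Pi$ is holomorphic and bounded by $C^P$ on $|z|\le2R$, and it is bounded by $C^P\tau$ on $[-1,1]$.
The two-constants theorem \cite{ransford} in the disc slit along $[-1,1]$ gives
\begin{equation}\label{eq:two}
|g\Pi|\le C^P\tau^\theta\quad\text{on }|z|\le R,
\end{equation}
where $\theta>0$ is a lower bound there for the harmonic measure of the slit.

Let $J$ be an integer to be chosen in terms of $\mc{K}$ and $\eta$.
Let $Q$ have half-side $\rho$, and for odd $l\le J$ put $Q_l=\{\xi+\ii y/l:\xi+\ii y\in Q\}$.
For small $r_0$, these rectangles lie in the upper half of $|z|\le R$.
The distance from a root of $\Pi$ to the line through a given side of $Q_l$ is at least $|\rho-\rho_0|/J$, for some $\rho_0$ independent of $\rho$.
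The mean of $\log^+(J/|\rho-\rho_0|)$ over $\rho\in[r,2r]$ is at most $C\log(1/r)$.
Summing over roots, sides and $l$, we find one $\rho$ for which $|\Pi|\ge r^{CP}$ on every boundary $\partial Q_l$.
By \eqref{eq:two}, the sum $\Sigma_l$ of the residues of $g$ in $Q_l$ satisfies $|\Sigma_l|\le r^{-CP}\tau^\theta$.

Write $p_{i,q}=\xi_i+\ii q\pi/(2s_i)$.
Then $p_{i,q}\in Q_l$ if and only if $p_{i,ql}\in Q$.
With $\mob$ the M\"obius function,
\[
\sum_{l\le J,\ l\text{ odd}}\mob(l)\,\Sigma_l=\sum_i\frac{c_i}{s_i}\sum_{q:\,p_{i,q}\in Q}\chi(q),\qquad \chi(q)=\sum_{l\mid q,\ l\le J}\mob(l).
\]
We have $\chi(1)=1$, $\chi(q)=0$ for $1<q\le J$, and $|\chi(q)|\le\min\{J,2\sqrt q\}$.
The terms with $q=1$ add up to $\frac2\pi(\operatorname{Im}z_0)\sum_Sc_i+O(r)$.

If $p_{i,q}\in Q$ with $q>J$, then $q/s_i$ lies between two positive constants depending only on $\mc{K}$, so $s_i\ge c_{\mc{K}}J$.
Node $i$ has at most $1+2rs_i$ poles in $Q$.
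Its terms with $q>J$ thus contribute at most $|c_i|(C_{\mc{K}}J^{-1/2}+2Jr)$.
A large enough $J$ gives the claim.
\end{proof}

\begin{Lemma}[Stability]\label{lem:stable}
There are $C,\theta>0$ such that, for all $V\ge1$, $H\ge H^*$ and $0<\tau\le e^{-CV}$,
\[
L(\alpha)\le L^*+\tau\ \text{ and }\ \|\Delta_\alpha\|_2\le\tau\quad\Longrightarrow\quad \dist(\alpha,\Hs)\le\tau^\theta .
\]
\end{Lemma}

\begin{proof}
We have $L(\alpha)+L^*\le C_0V$ for a constant $C_0$, so $\Delta_\alpha$ is $CV^2$-Lipschitz.
The lower bound on the density then gives $\sup_B|\Delta_\alpha|\le CV^2\tau^{2/(d+2)}\le\tau^{1/(d+2)}$.

By minimality, there is a closed ball $B'\subset B$ such that, for every $e\in B'$, the slopes $u_j^*\cdot e$ are non-zero and the pairs $(u_j^*\cdot e,b_j^*)$ are distinct up to sign.
Fix $e\in B'$ and consider $g(t)=\Delta_\alpha(te)/(C_0V)$.
Flip signs to make all slopes nonnegative, and move nodes of slope zero into the constant term.
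The first poles $(\ii\pi/2-b_j^*)/(u_j^*\cdot e)$ of the true nodes lie in a fixed compact set and are separated, uniformly in $e$.

Apply Lemma \ref{lem:res} at each of these poles.
Choose $\eta\le1/(2H^*)$ so small that $\eta C_0\le\min_{j\geq 1}|\beta_j|/2$ and that $1/\eta$ exceeds twice every true slope.
Put $P=1+\sum_i\|a_i\|$.
For each small $r$, we obtain disjoint sets $S_1,\dots,S_{H^*}$ of nodes of $\alpha$ with
\begin{gather}
|(u_i-u_j^*)\cdot e|+|b_i-b_j^*|\le Cr\qquad(i\in S_j),\label{eq:near}\\
\Big|\sum_{i\in S_j}v_i-v_j^*\Big|\le\eta\Lambda+E,\qquad E=CV\big(r+r^{-CP}\tau^{\theta_1}\big).\label{eq:mass}
\end{gather}
Here $\theta_1>0$ is a constant and $\Lambda$ is the sum of $\|w_i\|$ over the nodes outside $\bigcup_jS_j$.
Let $A_j=\sum_{i\in S_j}\|a_i\|$.
The triangle inequality in $\R^2$ and \eqref{eq:mass} give $\sum_{S_j}\|w_i\|\ge(A_j^2+v_j^{*2})^{1/2}-\eta\Lambda-E$.
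Therefore
\begin{equation}\label{eq:budget}
\sum_j\big(A_j^2+v_j^{*2}\big)^{1/2}+\frac\Lambda2\le L^*+\tau+H^*E .
\end{equation}
We use this inequality twice.

\emph{Step 1: $P$ is bounded.}
We have $L^*\le\sum_j|v_j^*|+C/V$.
Since $A_j,\Lambda\le C_0V$ and $P-1\le\sum_jA_j+\Lambda$, the left side of \eqref{eq:budget} is at least $\sum_j|v_j^*|+c(P-1)^2/V$.
Hence $P^2\le C+CVE$.
Take $r=c_1(P/V)^2$ with $c_1$ a small constant, which is admissible because $P\le CV$.
Then $P\log(1/r)\le C(c_1)V$, and so
\[
P^2\le C+Cc_1P^2+CV^2e^{C'(c_1)V}\tau^{\theta_1}.
\]
We first choose $c_1$ with $Cc_1\le1/2$, and then take the constant in $\tau\le e^{-CV}$ large.
This gives $P\le C$.

\emph{Step 2: each $S_j$ is a single node.}
By \eqref{eq:near}, a node can belong to a set $S_j$ only if $\|a_i\|\ge c$, whatever the choice of $e$.
By Step 1, at most $C$ nodes have this property.
For any vector $h$, the set $\{e\in B':|h\cdot e|<c_2\|h\|\}$ has volume at most $Cc_2$.
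So for a small constant $c_2$, we can choose $e\in B'$ such that $|(u_i\pm u_j^*)\cdot e|\ge c_2\|u_i\pm u_j^*\|$ for all these nodes and all $j$.

Use this $e$, and take $r=\tau^{\theta_2}$ with $\theta_2\in(0,1)$ so small that $r^{-CP}\tau^{\theta_1}\le r$.
Then $E\le CVr$, and $\|a_i-a_j^*\|\le Cr$ for $i\in S_j$.
No $S_j$ is empty, by \eqref{eq:mass} and $\eta\Lambda\le|v_j^*|/2$.
Moreover $A_j\ge|S_j|\,\|a_j^*\|-Cr$, so \eqref{eq:budget} yields
\[
\frac cV\,\#\{j:|S_j|\ge2\}+\frac\Lambda2\le CVr .
\]
As $V^2r$ is small, every $S_j$ is a singleton and $\Lambda\le CVr$.
By \eqref{eq:mass}, the output weights are within $CVr$ of the true ones.
The same then holds for $v_0$, because $\|\Delta_\alpha\|_2\le\tau$.
Thus $\dist(\alpha,\Hs)\le CVr\le\tau^{\theta_2/2}$.
\end{proof}

When the number of nodes is bounded, a compactness argument suffices.

\begin{Lemma}\label{lem:compact}
Consider a sequence of networks with a fixed number of nodes and bounded output weights that converges to $f_0$ in $\|\cdot\|_2$.
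Along a subsequence and after sign flips, for each $j$ the output weights of the nodes with $a_i\to a_j^*$ have a sum that converges to $\beta_j$.
\end{Lemma}

\begin{proof}
Pass to a subsequence along which each $v_i$ converges, and each $a_i$ either converges or tends to infinity with a limiting direction.
On a ball in $B$ that avoids the limiting hyperplanes, the nodes of the second kind converge uniformly to constants.
On this ball, $f_0$ is a constant plus the sum of the limits of the remaining nodes.
Compare coefficients using Lemma \ref{lem:indep}.
\end{proof}

\section{Sample complexity of group Lasso}

\subsection{Control of the empirical risk}

Let $\Psi$ consist of the constant $1$ and the functions $\psi_a=\phi_a/\min\{1,\|a\|\}$, $a\ne0$.
Put $\kappa=\sqrt{\log n/n}$.
Let $\mc{E}_n$ be the event that, for all $\psi,\psi'\in\Psi$,
\[
\big|\|\epsilon\|_n^2-\sigma^2\big|\le\kappa,\qquad|\langle\epsilon,\psi\rangle_n|\le\kappa,\qquad\big|\langle\psi,\psi'\rangle_n-\mathbb{E}\,\psi(X)\psi'(X)\big|\le\kappa .
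\]
The probability $\pi_n$ that $\mc{E}_n$ fails does not depend on $f^*$ or $H$.

\begin{Lemma}\label{lem:risk}
We have $\pi_n\to0$. On $\mc{E}_n$, the following statements hold.
\begin{enumerate}
\item[(i)] For any $f^*$ and any two networks $\alpha,\alpha'$,
\[
R_n(\alpha)-R_n(\alpha')\ge\tfrac12\|\Delta_\alpha\|_n^2-2\|\Delta_{\alpha'}\|_n^2-4\kappa\big(L(\alpha)+L(\alpha')\big)-3\kappa^2 .
\]
\item[(ii)] If $\sum_{i\ge0}|v_i|\le KV$, then both $R_n(\alpha)-\sigma^2$ and $\|\Delta_\alpha\|_n^2$ are within $C_K\kappa V^2$ of $\|\Delta_\alpha\|_2^2$.
\item[(iii)] If $H\ge H^*$ and $\zeta\ge8\kappa$, every group Lasso estimate satisfies $|\hat v_0|+L(\hat\alpha)\le CV$ and
\[
\|\Delta_{\hat\alpha}\|_2^2+\zeta\big(L(\hat\alpha)-L^*\big)\le C\kappa V^2 .
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
The class $\Psi$ is uniformly bounded on the support of the inputs.
The functions $\phi_a$ form a VC-subgraph class, and for $\|a\|\le1$ the function $\psi_a$ is Lipschitz in $(a/\|a\|,\|a\|)$.
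So $\Psi$, $\Psi\cdot\Psi$ and $\epsilon\Psi$ have polynomial uniform covering numbers and square-integrable envelopes.
For such classes the expected supremum of the deviations is $O(n^{-1/2})$ \cite[Theorem 2.14.1]{vdvw}.
Hence $\pi_n\to0$.

For (i), let $g=f_\alpha-f_{\alpha'}$ and $\ell=L(\alpha)+L(\alpha')$.
The constant term of $g$ is at most $\|g\|_n+\ell$ in absolute value, so $|\langle\epsilon,g\rangle_n|\le\kappa(\|\Delta_\alpha\|_n+\|\Delta_{\alpha'}\|_n+2\ell)$.
Insert this in $R_n(\alpha)-R_n(\alpha')=\|\Delta_\alpha\|_n^2-\|\Delta_{\alpha'}\|_n^2-2\langle\epsilon,g\rangle_n$ and use Young's inequality.
Part (ii) follows by expanding the squares.

For (iii), part (i) with $\alpha'\in\Hs$ gives $L(\hat\alpha)\le CV$.
The bias $\hat v_0$ is the sample mean of $Y-\sum_{i\geq 1}\hat v_i\phi_{\hat a_i}$, and $\|Y\|_n\le CV$, so $|\hat v_0|\le CV$.
Now apply (ii) to $\hat\alpha$ and $\alpha^*$.
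\end{proof}

As a benchmark, consider the following constructive method.
Let $K$ be a constant with $\|\alpha^*\|_\infty\le KV$.
For $h=0,1,2,\dots$, minimize $R_n$ over networks with $h$ nodes and $\|\alpha\|_\infty\le KV$, and stop as soon as $R_n\le\sigma^2+V^2n^{-1/4}$.

\begin{Theorem}\label{thm:constructive}
There is $n_0$, independent of $V$, such that for $n\ge n_0$, on $\mc{E}_n$, the output of the constructive method resembles $\alpha^*$.
So does every group Lasso estimate with $H=H^*$ and $\zeta=Vn^{-1/4}$.
\end{Theorem}

\begin{proof}
By Lemma \ref{lem:risk}(ii), the constructive method stops at some $h\le H^*$.
By parts (ii) and (iii), either estimate has at most $H^*$ nodes, has output weights $O(V)$, and satisfies $\|f_{\hat\alpha}/V-f_0\|_2^2\le Cn^{-1/4}$.
A sequence of counterexamples with $n\to\infty$ would contradict Lemma \ref{lem:compact}.
\end{proof}

\subsection{Lower bound}

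We first show that, whatever the responses are, a group Lasso estimate with many zero nodes cannot contain a node with bounded inner weights and a large output weight, unless $\zeta$ is extremely small.

\begin{Theorem}\label{thm:heavy}
For every $A_0$ there is $C$ with the following property.
Let $m\ge2$ be an integer.
Suppose that a group Lasso estimate has at least $Cm\log m$ zero nodes, and a node with $\|a\|\le A_0$ and $|v|\ge Cm\log^2m$.
Then
\[
\zeta\le C\big(\|Y\|_n+|v|\big)e^{-m}.
\]
\end{Theorem}

\begin{proof}
The variable $t=u\cdot x+b$ is bounded on the support of the inputs by an integer $A=A(A_0)$.
Let $T=A+2$ and $s=\lceil\log m\rceil+2$, so that $10m^2e^{-2s}\le1/2$.
Apply Lemma \ref{lem:quad} to $d\mu=v\rho_s\,d\xi$.
By Lemma \ref{lem:mix}, the result approximates $v\phi_a$ within $C|v|e^{-m}$.
The density $\rho_s$ gives mass at least $e^{-2T}/\pi$ to the complement of $[-T,T]$, so
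\[
\sum_{j\geq 1}|c_j|\le(1-2c_1)|v|,\qquad c_1=e^{-2T}/(4\pi).
\]
There are $O(m\log m)$ new nodes.
Their inner parameters $(su,s(b-\xi_j))$ have total norm $O(m\log^2m)$, which is at most $c_1|v|$ by hypothesis.

Delete the old node, put the new ones in place of zero nodes, and add $c_0$ to the output bias.
This lowers $L$ by at least $c_1|v|$.
Comparison with the zero network shows that $R_n(\hat\alpha)\le\|Y\|_n^2$, so $R_n$ increases by at most $C|v|(\|Y\|_n+|v|)e^{-m}$.
The claim follows from the optimality of $\hat\alpha$.
\end{proof}

When $\zeta$ is this small, a zero node is better used to fit the noise.
This leads to a lower bound for the whole regularization path.
We say that $f_0$ has \emph{opposite nodes} if $d=1$ and $\beta_iu_i^*>0>\beta_ju_j^*$ for some $i,j$.

\begin{Theorem}\label{thm:lower}
Let $V\ge3$ and $k=H-H^*\ge3$.
Put $M=\min\{V,k\}$ if $f_0$ has opposite nodes, and $M=\min\{V/\log^2V,\ k/\log k\}$ otherwise.
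Then, for all $n\ge C$,
\[
p_n(V,H)\le\pi_n+(nV)^Ce^{-cM}.
\]
In particular, $N(V,H)\ge cV^{-1}e^{cM}$.
\end{Theorem}

\begin{proof}
Let $m=\lfloor c'M\rfloor$ for a small constant $c'$.
We may assume that $m\ge2$, since otherwise the bound is trivial.
Suppose that $\mc{E}_n$ holds and that an estimate $\hat\alpha$ resembles $\alpha^*$.
Then it has $k$ zero nodes, and all its parameters are $O(V)$, including $\hat v_0$.

\emph{Step 1: $\zeta\le\zeta_0:=CVe^{-m}$.}
Without opposite nodes, this is Theorem \ref{thm:heavy}.
With opposite nodes, we may assume that $\hat\alpha$ has two nodes with $u_1,u_2>0$ and $v_1>0>v_2$.
Their inner parameters lie in a fixed compact subset of $\{u>0\}$.
Fix an integer $s\ge3\max_j|u_j^*|$.
By Lemma \ref{lem:mix},
\[
v_1\phi_{a_1}(x)+v_2\phi_{a_2}(x)=\int\tanh(s(x-\xi))\,d\mu(\xi),\qquad \frac{d\mu}{d\xi}=\sum_{j=1}^2v_j\,u_j\rho_{s/u_j}(u_j\xi+b_j).
\]
Both probability densities in this sum are at least $c$ on $[0,1]$ and at most $Ce^{-c|\xi|}$ everywhere.
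Since the signs are opposite, $\|\mu\|\le|v_1|+|v_2|-3c_1V$ for a constant $c_1>0$.
For a large constant $T$, we also have $5|\mu|(\R\setminus[-T,T])\le c_1V$.

Lemma \ref{lem:quad} now replaces the two nodes by at most $Cm\le k$ nodes, whose inner parameters have total norm at most $Cm\le c_1V$.
The error is at most $CVe^{-m}$ and $L$ drops by at least $c_1V$.
The claim follows as in Theorem \ref{thm:heavy}.

\emph{Step 2: such values of $\zeta$ rarely leave a zero node.}
We may assume that $\zeta_0\le1$, since otherwise the bound is again trivial.
Let $p=(d+2)H^*+1$.
Fix $p+1$ linearly independent functions $\varphi_0,\dots,\varphi_p$ of the form $\phi_a$ with $\|a\|\le1$, and put $t_j=\langle Y-f_{\hat\alpha},\varphi_j\rangle_n$.
Replacing a zero node by $t_j\varphi_j$ lowers $R_n$ by at least $t_j^2$ and raises $L$ by at most $1+|t_j|$.
Hence $t_j^2\le\zeta(1+|t_j|)$, and $|t_j|\le2\sqrt{\zeta_0}$.

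Thus $Z=(\langle\epsilon,\varphi_j\rangle_n)_j\in\R^{p+1}$ lies within $C\sqrt{\zeta_0}$ of the set
\[
\Gamma=\big\{(\langle\Delta_\alpha,\varphi_j\rangle_n)_j:\ \alpha\text{ has }H^*\text{ nodes and }\|\alpha\|_\infty\le CV\big\}.
\]
This set does not depend on the noise or on $\zeta$.
It is the image of a $p$-dimensional cube of side $CV$ under a $CV$-Lipschitz map.
Its $C\sqrt{\zeta_0}$-neighborhood therefore has volume at most $CV^{2p}\sqrt{\zeta_0}$.

On $\mc{E}_n$ with $n\ge C$, the empirical Gram matrix $G$ of the $\varphi_j$ has smallest eigenvalue at least $c$.
Conditionally on any inputs with this property, $Z\sim\mc{N}(0,\sigma^2G/n)$ has density at most $Cn^{(p+1)/2}$.
We conclude that
\[
p_n(V,H)\le\pi_n+CV^{2p}n^{(p+1)/2}\sqrt{\zeta_0}.
\]
This is the first claim.
The second follows by taking $n=\lfloor e^{c''M}/V\rfloor$ with $c''$ small, and it is trivial when this $n$ is below a constant.
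\end{proof}

For conventional tunings, the estimate fails by keeping far too many nodes.

\begin{Corollary}
Let $n,V\to\infty$ with $H\ge V$, $\log n=o(V/\log^2V)$ and $\log n/\sqrt n\le\zeta=o(V)$.
Then the number of non-zero nodes of any group Lasso estimate tends to infinity in probability.
\end{Corollary}

\begin{proof}
Suppose that this number stays bounded along a sequence of samples in $\mc{E}_n$.
By Lemma \ref{lem:risk}(iii), the networks $f_{\hat\alpha}/V$ have bounded output weights and converge to $f_0$.
Along a subsequence, Lemma \ref{lem:compact} gives a node of $\hat\alpha$ with $\|a\|$ bounded and $|v|\asymp V$.
Theorem \ref{thm:heavy} then gives $\zeta\le CV\exp(-cV/\log^2V)$, a contradiction.
\end{proof}

\subsection{Upper bound}

Next, we show that exponentially many samples suffice, from any starting width.

\begin{Theorem}\label{thm:upper}
There is $C$ such that the following holds on $\mc{E}_n$, for all $V\ge1$ and $H\ge H^*$.
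If $n^{-1/5}\le\zeta\le e^{-CV}$, then every group Lasso estimate has exactly $H^*$ non-zero nodes, and $\dist(\hat\alpha,\Hs)\le C\zeta$.
\end{Theorem}

\begin{proof}
Since $\kappa\le C\zeta^{9/4}$, we have $\zeta\ge8\kappa$, and the error terms $C\kappa V^2$ in Lemma \ref{lem:risk} are at most $\zeta^2$.
Writing $\Delta=\Delta_{\hat\alpha}$, we get
\begin{equation}\label{eq:basic}
\|\Delta\|_2^2+\zeta\big(L(\hat\alpha)-L^*\big)\le\zeta^2 .
\end{equation}
So $L(\hat\alpha)\le L^*+\zeta$ and $\|\Delta\|_2^2\le CV\zeta\le\zeta^{2/3}$.
By Lemma \ref{lem:stable}, $\hat\alpha$ is within $\zeta^{\theta/3}$ of a point of $\Hs$, which we again call $\alpha^*$.

Let $\alpha'$ be obtained from $\hat\alpha$ by deleting the nodes that are zero in $\alpha^*$.
Their total norm $\Lambda=L(\hat\alpha)-L(\alpha')$ is at most $\zeta+C\zeta^{\theta/3}$, and we must show that $\Lambda=0$.
They contribute the function
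\[
h=f_{\hat\alpha}-f_{\alpha'}=\sum v_i\|a_i\|\,\psi_{a_i},\qquad\text{where}\quad\sum|v_i|\,\|a_i\|\le\Lambda^2 .
\]

In the coordinates $(v_0/V,(a_j,v_j/V)_{j\le H^*})$, the map $\alpha'\mapsto f_{\alpha'}/V$ does not depend on $V$.
By Lemma \ref{lem:indep}, its differential at $\alpha^*$ is injective.
So the distance from $\alpha'$ to $\alpha^*$ in these coordinates is at most $C\|\Delta_{\alpha'}\|_2/V$.
In the original coordinates,
\begin{equation}\label{eq:local}
\|\alpha'-\alpha^*\|\le C\|\Delta_{\alpha'}\|_2\le C\big(\|\Delta\|_2+\Lambda^2\big).
\end{equation}
Hence $L(\hat\alpha)-L^*\ge\Lambda/2-C\|\Delta\|_2$.
Inserting this in \eqref{eq:basic} gives $\|\Delta\|_2\le C\zeta$ and $\Lambda\le C\zeta$.
Lemma \ref{lem:risk}(ii) then gives $\|\Delta\|_n\le C\zeta$.

Finally, the optimality of $\hat\alpha$ against $\alpha'$ yields
\[
\zeta\Lambda\le R_n(\alpha')-R_n(\hat\alpha)=2\langle\epsilon-\Delta,h\rangle_n+\|h\|_n^2\le C\zeta\Lambda^2 .
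\]
Since $\Lambda$ is small, it is zero.
The bound on the distance follows from \eqref{eq:local}.
\end{proof}

With $V=1$ and $\zeta=n^{-1/5}$, this shows that the group Lasso is model selection consistent in the sense of \cite{hodinh}.
Theorems \ref{thm:constructive}, \ref{thm:lower} and \ref{thm:upper} together give our main result.

\begin{Theorem}\label{thm:main}
For every minimal network $f_0$ with $H^*\geq 1$, we have $\sup_{V\ge1}N(V,H^*)<\infty$.
For all sufficiently large $V$ and all $H\ge H^*+V$,
\[
\frac{cV}{\log^2V}\le\log N(V,H)\le CV .
\]
If $f_0$ has opposite nodes, then $cV\le\log N(V,H)\le CV$.
\end{Theorem}

\section{Sample complexity of Adaptive group Lasso}\label{sec:agl}

Given a group Lasso estimate with nodes $\hat w_i$, the Adaptive group Lasso of \cite{hodinh} minimizes
\[
R_n(\alpha)+\lambda\sum_{i=1}^H\frac{\|w_i\|}{\|\hat w_i\|^\gamma},
\]
where nodes with $\hat w_i=0$ stay zero.
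The consistency theorem of \cite{hodinh} requires $\zeta\gg\log n/\sqrt n$ and $\lambda\gg\zeta^{\gamma/(\nu-1)}$, where $\nu$ is the {\L}ojasiewicz exponent of the risk.
A spare node of size $t$ adds risk $O(t^4)$, so $\nu\ge4$ when $H>H^*$.
For $\gamma\le3$, including the value $\gamma=2$ used there, these tunings therefore eventually satisfy
\begin{equation}\label{eq:tuning}
\lambda\ge\zeta\ge\log n/\sqrt n .
\end{equation}
We show that the price of a large start persists throughout this range.

In this section, $d=1$ and $f^*(x)=\tanh(\delta x)$ with $\delta>0$ small.
We fix $H$ and $\gamma>0$; constants may depend on them, but not on $\delta$.

If we know that there is one node, then $n\gg\delta^{-6}$ samples suffice.
Indeed, cubic regression estimates the Taylor coefficients $e_1,e_2,e_3$ of $f^*$ with error $O_P(n^{-1/2}+\delta^5)=o_P(\delta^3)$.
The node is then recovered from $u^2=3(e_2/e_1)^2-3e_3/e_1$, $u\tanh b=-e_2/e_1$ and $vu(1-\tanh^2b)=e_1$.

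Let $\mc{E}'_n$ be the event that $\mc{E}_n$ holds and $\|q\|_n\ge\|q\|_2/2$ for all polynomials $q$ of degree at most $2H+1$.
Its probability tends to one.

\begin{Lemma}\label{lem:small}
Let $0\le k\le H$.
\begin{enumerate}
\item[(i)] Some network with $k$ nodes has $L(\alpha)\le C\sqrt\delta$ and $|\Delta_\alpha|\le C\delta^{k+1}$ on the support of the inputs.
\item[(ii)] For every $K$ there is $c_K>0$ such that the following holds on $\mc{E}_n'$ for small $\delta$.
If $\alpha$ has $H$ nodes, $L(\alpha)\le K\sqrt\delta$, and at most $k$ nodes have norm at least $c_K\sqrt\delta$, then $\|\Delta_\alpha\|_n\ge c_K\delta^{k+1}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For (i), take $u_j=j\sqrt\delta$ and all biases zero.
Solve the Vandermonde system $\sum_{j\le k}v_jj^{2l-1}=\delta^{l-1/2}$, $1\le l\le k$.
Then $v_j=O(\sqrt\delta)$, the Taylor coefficients of $\Delta_\alpha$ vanish up to degree $2k$, and the remainder is $O(\delta^{k+1})$.

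For (ii), write $(u_i,v_i)=\sqrt\delta\,(\tilde u_i,\tilde v_i)$.
Let $t_l\ne0$ be the coefficient of $x^{2l-1}$ in $\tanh x$.
The coefficient of $x^{2l-1}$ in $\Delta_\alpha$ is
\[
t_l\delta^l\big(D_l+O(\delta)\big),\qquad D_l=\sum_i\tilde v_i\tilde u_i^{2l-1}-\mathbf 1_{\{l=1\}} .
\]
The Taylor remainder after degree $2k+1$ is $O(\delta^{k+3/2})$.
On $\mc{E}_n'$, the empirical norm controls the coefficients of a polynomial of that degree, so
\[
\max_{l\le k+1}|D_l|\le C\big(\delta^{-k-1}\|\Delta_\alpha\|_n+\sqrt\delta\big).
\]

With only $k$ terms in the sum, $D_1,\dots,D_{k+1}$ cannot all vanish.
Otherwise the odd polynomial $q(u)=u\prod_{\tilde u_i\ne0}(1-u^2/\tilde u_i^2)$ would give $0=\sum_i\tilde v_iq(\tilde u_i)=q'(0)=1$.
By compactness of $[-K,K]^{2k}$, their maximum modulus is then at least some $c>0$.
The remaining nodes change each $D_l$ by at most $Hc_K^2$.
A small $c_K$ completes the proof.
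\end{proof}

\begin{Theorem}\label{thm:agl}
Let $\delta$ be sufficiently small and $\delta^{-2}\le n\le\delta^{-4H-3}$.
On $\mc{E}'_n$, for all tunings satisfying \eqref{eq:tuning}, every Adaptive group Lasso estimate $\tilde\alpha$ has $L(\tilde\alpha)\le C\sqrt\delta$.
In particular, it does not resemble $\alpha^*$.
Moreover, for $k<H$, it has more than $k$ non-zero nodes whenever $\lambda\le c\,\delta^{2k+(3+\gamma)/2}$.
\end{Theorem}

\begin{proof}
The hypotheses give $\delta^{2H+2}\le\zeta\sqrt\delta$ and $\kappa^2\le\zeta\sqrt\delta$, and $\kappa/\zeta\to0$ as $\delta\to0$.
Compare the first-stage estimate $\hat\alpha$ with the network of Lemma \ref{lem:small}(i) for $k=H$.
By Lemma \ref{lem:risk}(i),
\[
\|\Delta_{\hat\alpha}\|_n^2+\zeta L(\hat\alpha)\le K\zeta\sqrt\delta
\]
for a constant $K$.
Let $r$ be the number of nodes with $\|\hat w_i\|\ge c_K\sqrt\delta$.
Lemma \ref{lem:small}(ii) gives $\delta^{2r+2}\le C\zeta\sqrt\delta$.

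Put $\lambda'=\lambda\delta^{-\gamma/2}\ge\zeta$.
All the weights $\lambda\|\hat w_i\|^{-\gamma}$ are at least $c\lambda'$, and $r$ of them are at most $C\lambda'$.
Place the network of Lemma \ref{lem:small}(i) with $k=r$ on those $r$ nodes, and compare it with $\tilde\alpha$.
Lemma \ref{lem:risk}(i) gives
\[
\|\Delta_{\tilde\alpha}\|_n^2+\lambda'L(\tilde\alpha)\le C\big(\delta^{2r+2}+\lambda'\sqrt\delta+\kappa^2\big)\le C\lambda'\sqrt\delta .
\]
So $L(\tilde\alpha)\le C\sqrt\delta$, whereas a network resembling $\alpha^*$ has $L\ge1/2$.
If $\lambda\le c\,\delta^{2k+(3+\gamma)/2}$, then $\|\Delta_{\tilde\alpha}\|_n^2\le Cc\,\delta^{2k+2}$.
For small $c$, the last claim follows from Lemma \ref{lem:small}(ii).
\end{proof}

\section{Discussion and Conclusion}

The group Lasso finds the minimal network from any starting width, but the sample size it needs is exponential in the size of the output weights, up to logarithms in the exponent.
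Methods that never exceed the true width do not pay this price.
The cause is the penalty: minimal networks are the cheapest exact representations, but they are far from the cheapest accurate ones.
Our lower bound only uses that the penalty of a node lies between $|v|$ and $|v|+C\|a\|$, so it applies to the ordinary Lasso as well.

One practical consequence is that units matter a great deal.
For the family $Vf_0$, dividing the responses by $V$ brings us back to Theorem \ref{thm:upper} with $V=1$, while Theorem \ref{thm:lower} shows that no choice of $\zeta$ can substitute for this rescaling.

Some questions remain.
For general $f_0$, our bounds on $\log N$ differ by a factor $\log^2V$, and we do not know the exact order for a single neuron.
Theorem \ref{thm:agl} is a lower bound for fixed $H$ under \eqref{eq:tuning}; a second-stage penalty much smaller than the first might behave better.
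Finally, all our results concern global minimizers and bounded inputs.
Unbounded inputs, and the stationary points reached by proximal gradient methods, require separate analysis.

\end{document}
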